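# What functions can Graph Neural Networks compute at every node of a random graph? The role of depth and sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven and Vaiter characterized the functions that Graph Neural Networks (GNNs) approximate on large latent position random graphs. Their theorem concerns the mean square error, unrestricted depth, and degrees that are at least logarithmic. We compute the best error that GNNs can guarantee at *every* node, or at all but a prescribed number of nodes. The formula is exact for every continuous kernel and target, every depth, and every diverging degree. It is governed by a Chernoff–Hellinger divergence between rows of the kernel, coarsened by Weisfeiler–Leman refinement, and its limiting case gives back the mean square theorem for bounded features. For discrete features, we show that outside countably many critical levels no local algorithm of the same radius beats a fixed ReLU network. We also compute the optimal error with SignNet positional encodings. They can lower the required degree by an arbitrarily large factor without changing the mean square function space.

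## 1 Introduction

The expressive power of GNNs is classically compared with the Weisfeiler–Leman (WL) test [21]. For node tasks on large graphs, a more informative approach samples the graph from a latent position model and asks which functions of the latent variables a GNN can output [2, 3]. Keriven and Vaiter [1, Theorem 1] answered this question. When degrees are at least of order $\log n$, these functions form the space $\mathcal F_{\mathbf S}$ generated from the inputs by Lipschitz maps, linear combinations, the limit graph operator and $L^2$ closure.

That answer is an average over nodes, and leaves $o(n)$ of them uncontrolled. Related work does not remove this limitation on sparse graphs. Maximum-norm convergence is available for deterministic weighted edges [4], while the recent bounds of Keriven and Viegas [5] for random edges concern the expected error at one node. On graphons, message passing has been identified with the WL refinement of Grebík and Rocha [6] in [7, 8], but the graphon limit does not see rare nodes.

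Guarantees at every node are known for Stochastic Block Models (SBMs). Abbe and Sandon [9] found the exact recovery threshold for unrestricted algorithms in terms of the Chernoff–Hellinger divergence, and Zhang and Zhou [10] found minimax misclassification exponents. On two-class models with informative Gaussian features, graph convolutions can classify all nodes [11] and reach the information-theoretic threshold [12]. Depth on sparse graphs is related to the Kesten–Stigum bound in [13]. These results do not determine what GNNs of a given depth achieve on a general kernel, where, as we will see, they can be far from the information-theoretic limit.

**Contributions.** We give an **exact formula for the optimal worst-node error of GNNs**, at each depth and each diverging degree (Theorem 1). It yields the corresponding **function spaces**, and contains the mean square characterization for both shift matrices of [1] and bounded features (Corollary 1). We then examine **Positional Encodings** (PEs). Local encodings and size-dependent weights do not improve on plain GNNs (Theorem 2), whereas SignNet can, and we compute its optimal error (Theorem 3). The main tool shows that, even at the scale of large deviations, a multilayer GNN sees only one random measure per node. Proofs are in the Appendix.

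## 2 Background on Random Graphs and GNNs

Let $\mathcal X$ be a compact metric space with a probability measure $P$ of full support. We write $C(\mathcal X)$ for the real continuous functions with the uniform norm, $\mathcal M$ for the finite nonnegative measures with the weak topology, and $\mu(g)=\int g\,d\mu$. The abbreviation w.h.p. means with probability tending to one.

**Latent position Random Graphs.** Given a continuous symmetric kernel $w:\mathcal X^2\to[0,1]$ and $\alpha=\alpha_n\in(0,1]$, draw
$$x_i\overset{iid}{\sim}P,\qquad a_{ij}=a_{ji}\sim\mathrm{Bernoulli}(\alpha w(x_i,x_j))\quad\text{independently for } i<j,$$
with $a_{ii}=0$. Throughout, $\kappa=n\alpha_n\to\infty$, at any speed. The node features are $Z_i=z(x_i)$ for a continuous, possibly constant, map $z:\mathcal X\to\mathbb R^p$. Sec. 4.1 treats more general features.

The *state* of node $i$ is
$$s_i=(x_i,\mu_i)\in\mathcal X\times\mathcal M,\qquad \mu_i=\frac1\kappa\sum_j a_{ij}\delta_{x_j}.$$
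The typical value of $\mu_i$ when $x_i=x$ is $\bar\mu_x=w(x,\cdot)P$. Its mass is the degree function $d(x)$.

**Graph shift matrix and operator.** We use the two shift matrices $S$ of [1]. Each comes with a continuous map $T:\mathcal M\to\mathcal M$ and a number $r_{\max}$.

**Example 1 (adjacency).** $S=\tilde A=A/\kappa$, $T\mu=\mu$, and $r_{\max}=\infty$.

**Example 2 (normalized Laplacian).** $S=D_A^{-1/2}AD_A^{-1/2}$, where $D_A$ is the degree matrix and isolated nodes get zero rows. We assume $r_{\max}:=\min d>0$ and set $T\mu(g)=\mu(g/\sqrt d)/\sqrt{\mu(1)}$, with $T0=0$.

The limit operator is $\mathbf Sg(x)=T\bar\mu_x(g)$. We denote it by $\mathbf A$ in Example 1 and by $\mathbf L$ in Example 2.

**Graph Neural Network.** A GNN of depth $L$ computes
$$Z^{(0)}=h_0(Z),\qquad Z^{(\ell)}=h_\ell\big(Z^{(\ell-1)},SZ^{(\ell-1)}\big),\qquad \Phi_\theta=Z^{(L)}\in\mathbb R^n,$$
where the $h_\ell$ are ReLU multilayer perceptrons (MLPs), applied row by row, with parameters $\theta$ independent of $n$. These are the networks of [1], with depth counting only the multiplications by $S$. Let $\Theta_L$ be the set of networks of depth $L$, and $\Theta_\infty=\bigcup_L\Theta_L$. We use the convention $\infty-1=\infty$. Vector-valued targets are handled coordinate by coordinate.

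## 3 Function spaces of GNNs at every node

Fix integers $1\le k_n=o(n)$. We measure the $k_n$-th largest error among the nodes, so that $k_n=1$ gives the maximum norm.

**Definition 1.** The **error** of a sequence of predictions $\hat f\in\mathbb R^n$ for a target $f$ is
$$\mathrm{err}(\hat f,f)=\inf\Big\{\epsilon>0:\ \mathbb P\big(\#\{i:|\hat f_i-f(x_i)|>\epsilon\}\ge k_n\big)\to0\Big\}.$$

The sparsity and the tolerance $k_n$ will matter only through one number.

**Assumption 1.** The **level** $r=\lim_n\kappa^{-1}\log(n/k_n)$ exists, and $r<r_{\max}$.

For $k_n=1$, the level is $1/c$ when $\kappa\sim c\log n$, and $0$ when $\kappa\gg\log n$. The restriction in Example 2 then says that we are above the threshold at which isolated nodes disappear.

Next we record what $\ell$ rounds can express on typical nodes. This is the WL refinement of [6], written with continuous functions.

**Definition 2.** Let $\mathcal A_0$ be the closed subalgebra of $C(\mathcal X)$ generated by $1$ and the coordinates of $z$. Let $\mathcal A_{\ell+1}$ be the closed subalgebra generated by $\mathcal A_\ell\cup\mathbf S\mathcal A_\ell$, and $\mathcal A_\infty$ the closure of their union. Set $\mathcal C_\ell=\sigma(\mathcal A_\ell)$.

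Errors come from atypical nodes. Put $H(v,a)=v\log(v/a)-v+a$, with $H(0,a)=a$ and $H(v,0)=\infty$ for $v>0$. The *cost* of a state is
$$J(x,\mu)=\int H\big(v,w(x,\cdot)\big)\,dP\quad\text{if }\mu=vP,$$
and $J(x,\mu)=\infty$ if $\mu$ has no density. Write $K_t=\{J\le t\}$.

**Definition 3.** Write $(x,\mu)\equiv_L(x',\mu')$ if $z(x)=z(x')$ and $T\mu(g)=T\mu'(g)$ for all $g\in\mathcal A_{L-1}$. The **depth-$L$ divergence** is
$$D_L(x,x')=\inf\big\{\max(J(x,\mu),J(x',\mu')):\ (x,\mu)\equiv_L(x',\mu')\big\}.$$
It is infinite when $z(x)\ne z(x')$.

This quantity has a closed form in terms of the divergence of [9],
$$\mathrm{CH}(a,b)=\sup_{0<t<1}\int\big(ta+(1-t)b-a^tb^{1-t}\big)\,dP.$$

**Proposition 1.** *In Example 1, if $z(x)=z(x')$, then for $1\le L\le\infty$,*
$$D_L(x,x')=\mathrm{CH}\Big(\mathbb E_P[w(x,\cdot)\mid\mathcal C_{L-1}],\ \mathbb E_P[w(x',\cdot)\mid\mathcal C_{L-1}]\Big).$$
*Suppose that $\min d>0$ and that $w$ is connected, meaning $\iint_{B\times B^c}w\,dP\,dP>0$ whenever $0<P(B)<1$. Then Examples 1 and 2 have the same $\mathcal A_\infty$ and the same $D_\infty$.*

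Our main result is the following.

**Theorem 1.** *Consider Example 1 or 2 under Assumption 1. For every $1\le L\le\infty$ and every $f\in C(\mathcal X)$,*
$$\inf_{\theta\in\Theta_L}\mathrm{err}(\Phi_\theta,f)=\frac12\max\big\{|f(x)-f(x')|:\ D_L(x,x')\le r\big\}.\tag{1}$$

The proof, in App. A.2, has three parts. First, the output at node $i$ is close to a fixed continuous function of $s_i$. The failure probability must be smaller than $e^{-r\kappa}$, which is delicate because atypical neighbours are much more likely than that. Second, the states of the nodes fill out the compact set $K_r$. Third, we determine how well GNNs approximate a function on $K_r$. No bound on $\|S\|$ is used, which is what allows arbitrarily slow growth of $\kappa$.

**Corollary 1.** *Let $\mathcal F_L^r$ be the set of $f\in C(\mathcal X)$ for which (1) vanishes.*

1. *$f\in\mathcal F_L^r$ if and only if $f(x)=f(x')$ whenever $D_L(x,x')\le r$. In particular, $\mathcal F_L^0=\mathcal A_L$.*
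2. *If $\mathcal X$ is connected, $z$ is constant and $r>0$, then $\mathcal F_L^r$ contains only constants.*
3. *For any $\kappa\to\infty$, a function $f\in L^2(P)$ belongs to $L^2(\mathcal C_L)$ if and only if, for each $\epsilon>0$, some $\theta\in\Theta_L$ satisfies $n^{-1}\sum_i|(\Phi_\theta)_i-f(x_i)|^2<\epsilon^2$ w.h.p. Moreover, $L^2(\mathcal C_\infty)$ is the scalar part of $\mathcal F_{\mathbf S}(\{z\})$.*

Item 3 with $L=\infty$ and $\kappa\gtrsim\log n$ is [1, Theorem 1] in our setting. Items 1 and 2 reveal a transition that the mean square error misses. For $\kappa\gg\log n$, every function of $\mathcal A_L$ is computed at every node. For $\kappa\sim c\log n$, even GNNs that are universal in mean square may compute only constants at every node, however large $c$ is.

## 4 Node features and Positional Encodings

### 4.1 Node features

Continuity of $z$ is no restriction for bounded features. Suppose that the pairs $(x_i,Z_i)$ are i.i.d. with $Z_i$ bounded, and that edge probabilities depend only on the $x_i$. Replace $\mathcal X$ by the support of the law of $(x_i,Z_i)$. This space is compact, the kernel remains continuous, and the feature map becomes a coordinate projection. Theorem 1 therefore covers bounded measurable features and bounded noise. A bounded measurable target can be appended to the latent variable in the same way.

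### 4.2 Positional Encodings

In this section $S=\tilde A$, and $D_L$ is the divergence of Example 1.

#### 4.2.1 Local encodings

An **$R$-local rule** predicts $\hat f_i$ by a measurable function of the isomorphism class of the ball of radius $R$ rooted at $i$, with its features. The function may depend on $n$ and may use i.i.d. random node marks. This includes GNNs with arbitrary size-dependent widths, weights and neighbourhood aggregations. After enlarging $R$, it also includes random-walk encodings, counts of connected subgraphs, and distance encodings without a spectral filter.

**Theorem 2.** *Suppose that Assumption 1 holds with $r>0$ and that $z$ takes finitely many values. Let either $R=L<\infty$, or $L=\infty$ and $1\le R=o(\log n/\log\log n)$. For every $R$-local rule and every $f\in C(\mathcal X)$,*
$$\mathrm{err}(\hat f,f)\ge\frac12\sup\big\{|f(x)-f(x')|:\ D_L(x,x')<r\big\}.$$

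This bound is the left limit in $r$ of the monotone function (1). Hence fixed ReLU GNNs are optimal among all local rules, except possibly at countably many levels.

Some condition on $z$ is needed. For a constant kernel on $[0,1]$ with uniform $P$ and $z(x)=(\cos2\pi x,\sin2\pi x)$, we have $D_L(0,1)=0$, yet a discontinuous rule recovers every $x_i$.

#### 4.2.2 Eigenvectors and SignNet

Assume that the $q$ largest eigenvalues $\lambda_1>\dots>\lambda_q$ of $\mathbf A$ are positive and simple, with continuous eigenfunctions $u_a$ of unit $L^2$ norm. Let $\hat u_a$ be the corresponding eigenvectors of $S$, scaled to norm $\sqrt n$.

The SignNet encoding [17], as used in [1], appends $h(\hat u_a)+h(-\hat u_a)$ to the features, for an MLP $h$ acting entrywise. This is an MLP of $|\hat u_a|$, and it equals $|\hat u_a|$ when $h$ is the ReLU. We may therefore take $|\hat u_1|,\dots,|\hat u_q|$ as the additional inputs. Set
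$$\zeta(x,\mu)=\big(z(x),\ |\mu(u_1)|/\lambda_1,\dots,|\mu(u_q)|/\lambda_q\big).$$
Define $\mathcal A^{\rm PE}_\ell$ as in Definition 2, starting from $(z,|u_1|,\dots,|u_q|)$. Define $D^{\rm PE}_L$ as in Definition 3, two states being equivalent when they have the same $\zeta$ and their measures agree on $\mathcal A^{\rm PE}_{L-1}$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\kappa\gtrsim\log n$. For GNNs with these encodings, formula (1) holds with $D^{\rm PE}_L$ in place of $D_L$.*

#### 4.2.3 Discussion

In [1], a PE is useful because it adds functions to the input space. Theorem 3 exhibits a second effect: through $\zeta$, the PE gives each node more information about its own atypical neighbourhood. Likewise, additional layers remain useful after the target has become expressible. Both gains are unbounded.

**Proposition 2.** *Fix $C\ge9$. Take constant features, $k_n=1$, and $\kappa=c\log n$ with $9\le c\le C$.*

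1. *There are a three-block SBM and an indicator $f\in\mathcal A_1$ for which every local rule of radius $o(\log n/\log\log n)$ has error at least $1/2$, while the optimal error at depth one with SignNet is $0$. In this model $\mathcal A^{\rm PE}_\infty=\mathcal A_\infty$.*
2. *For each finite $L\ge2$, there are an SBM and an indicator $f\in\mathcal A_1$ for which every $L$-local rule has error at least $1/2$, while the optimal error of plain GNNs of depth $L+1$ is $0$.*

## 5 Conclusion

The function space of Keriven and Vaiter is the closure of one member, at level zero and unbounded depth, of a family of spaces indexed by depth and sparsity. A single divergence determines these spaces and the best error for targets outside them.

Our results concern bounded features and two concrete shift matrices, whereas [1] also allows square-integrable inputs and abstract shifts. They establish the existence of good weights and do not address training. The normalized Laplacian at levels $r\ge\min d$, where isolated nodes matter, remains open.

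## Appendix A. Proofs of Sec. 3

### A.1 Proof of Proposition 1

Let $\mathcal C=\mathcal C_{L-1}$, and let $a,b$ be the two conditional expectations. Put $c_t=a^tb^{1-t}$ and $F(t)=\int(ta+(1-t)b-c_t)\,dP$. By the monotone class theorem, two measures agree on $\mathcal A_{L-1}$ exactly when they agree on $\mathcal C$.

Suppose that $vP$ and $v'P$ agree on $\mathcal C$, and let $\bar v$ be the common conditional expectation of $v$ and $v'$. Since $H$ is jointly convex, Jensen's inequality gives $J(x,vP)\ge\int H(\bar v,a)\,dP$ and $J(x',v'P)\ge\int H(\bar v,b)\,dP$. The identity
$$tH(\bar v,a)+(1-t)H(\bar v,b)=H(\bar v,c_t)+ta+(1-t)b-c_t\tag{2}$$
and $H\ge0$ show that $D_L\ge\sup F$.

Conversely, take $v=c_t\,w(x,\cdot)/a$ and $v'=c_t\,w(x',\cdot)/b$, with $0/0=0$. Both have conditional expectation $c_t$. The function $F$ is bounded, concave and continuously differentiable on $(0,1)$. Homogeneity of $H$ and differentiation under the integral give
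$$J(x,vP)=\int H(c_t,a)\,dP=F(t)+(1-t)F'(t),$$
$$J(x',v'P)=\int H(c_t,b)\,dP=F(t)-tF'(t).$$
If $F'$ vanishes somewhere, both costs equal $\sup F$ there. Otherwise we may assume $F'<0$, by symmetry. As $t\downarrow0$, $F'(t)$ stays in $[F'(1/2),0)$, so the larger cost tends to $F(0+)=\sup F$. This proves the formula.

For the second claim, $\mathbf L$ is self-adjoint with spectrum in $[-1,1]$, and
$$\langle g\sqrt d,(I-\mathbf L)g\sqrt d\rangle=\tfrac12\iint w(x,y)(g(x)-g(y))^2\,dP\,dP.$$
By connectedness, its eigenspace for $1$ is spanned by $\sqrt d$. Since $\mathbf L:L^2\to C(\mathcal X)$ is bounded, $\mathbf L((I+\mathbf L)/2)^k1$ converges uniformly to a positive multiple of $\sqrt d$. Also $d=\mathbf A1$. Thus both algebras $\mathcal A_\infty$ contain $d^{\pm1/2}$.

As $\mathbf Ag=\sqrt d\,\mathbf L(\sqrt d\,g)$, each algebra is stable under both operators, so they coincide. In Example 2 we have $\mu(g)=T\mu(\sqrt d)\,T\mu(g\sqrt d)$, so the two relations $\equiv_\infty$ coincide too. ∎

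### A.2 Proof of Theorem 1

By fact (T1) of App. C,
$$J=\sup_{g\in C(\mathcal X)}J_g,\qquad J_g(x,\mu)=\mu(g)-\bar\mu_x(e^g-1).$$
Each $J_g$ is continuous, and $J_1\ge\mu(1)-2$. Hence every $K_t$ is compact, and the infimum defining $D_L$ is attained when finite. Moreover, $J$ is convex in $\mu$ and vanishes exactly when $\mu=\bar\mu_x$.

**Lemma 1 (Tails).** *For every $g\in C(\mathcal X)$, $\mathbb P(J_g(s_1)\ge t)\le e^{1-t\kappa}$. If a closed set $F$ is disjoint from $K_r$, there is $t>r$ such that $\mathbb P(s_1\in F)\le e^{-t\kappa}$ for large $n$.*

*Proof.* With $b=\bar\mu_{x_1}(e^g-1)\ge-1$,
$$\mathbb E\big[e^{\kappa J_g(s_1)}\mid x_1\big]=(1+\alpha b)^{n-1}e^{-\kappa b}\le e^{-\alpha b}\le e.$$
Markov's inequality gives the first claim. By compactness, $F\cap K_{t'}=\emptyset$ for some $t'>r$. The compact set $F\cap\{J_1\le t'\}$ is covered by finitely many open sets $\{J_g>t'\}$. Together with $\{J_1>t'\}$, they cover $F$. A union bound proves the second claim for any $t\in(r,t')$. ∎

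To a network of depth $L$ we associate functions on $\mathcal X$ and on states:
$$f_0=h_0\circ z,\qquad f_\ell=h_\ell(f_{\ell-1},\mathbf Sf_{\ell-1}),$$
$$\Psi_0(x,\mu)=h_0(z(x)),\qquad \Psi_\ell(x,\mu)=h_\ell\big(\Psi_{\ell-1}(x,\mu),T\mu(f_{\ell-1})\big).$$
They are continuous, and $\Psi_\ell(x,\bar\mu_x)=f_\ell(x)$. Write $f_\theta=f_L$ and $\Psi_\theta=\Psi_L$.

**Lemma 2 (The output depends only on the state).** *For every $\theta$, $\eta>0$ and $0<t<r_{\max}$, there is $b>0$ such that, for large $n$,*
$$\mathbb P\big(|(\Phi_\theta)_1-\Psi_\theta(s_1)|>\eta\big)\le e^{-t\kappa}+e^{-bn}.$$

*Proof.* Let $\mathcal G$ consist of the constant $1$ and the coordinates of $f_\ell$ (Example 1) or $f_\ell/\sqrt d$ (Example 2), for $\ell<L$. Put
$$\xi_j=\sum_{g\in\mathcal G}|\mu_j(g)-\bar\mu_{x_j}(g)|,\qquad \Delta_j^{(\ell)}=|Z^{(\ell)}_j-\Psi_\ell(s_j)|.$$
Call $j$ *good* if $\mu_j(1)\le M$ and $(\tilde A\xi)_j\le\eta'$. In Example 2, also require $\mu_j(1)\ge\delta$. Other nodes are *bad*. The constants $M,\delta,\eta'$ are chosen below. Note that $\xi_j$ need not be small at a good node.

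*Step 1: deterministic propagation.* Constants $C,C'$ may depend on $\theta,w,M,\delta$, but not on $\eta'$. At a good node, $|T\mu_j(f_\ell)-\mathbf Sf_\ell(x_j)|\le C\xi_j$. As the $h_\ell$ are Lipschitz, induction gives $|\Psi_\ell(s_j)-f_\ell(x_j)|\le C\xi_j$. Therefore
$$|Z_j^{(\ell)}-f_\ell(x_j)|\le\Delta_j^{(\ell)}+C\xi_j.$$
In the two examples, $(SZ^{(\ell)})_j-T\mu_j(f_\ell)$ equals respectively
$$\frac1\kappa\sum_ka_{jk}\big(Z_k^{(\ell)}-f_\ell(x_k)\big),\qquad \frac1{\kappa\sqrt{\mu_j(1)}}\sum_ka_{jk}\bigg(\frac{Z_k^{(\ell)}}{\sqrt{\mu_k(1)}}-\frac{f_\ell(x_k)}{\sqrt{d(x_k)}}\bigg).$$
Hence, if $j$ and all its neighbours are good,
$$\Delta_j^{(\ell+1)}\le C\big(\Delta_j^{(\ell)}+(\tilde A\Delta^{(\ell)})_j+(\tilde A\xi)_j\big).\tag{3}$$
Suppose that all nodes within distance $L$ of node $1$ are good. Since $\Delta^{(0)}=0$, induction gives $\Delta_j^{(\ell)}\le C'\eta'$ for all $j$ within distance $L-\ell$ of node $1$. We take $\eta'=\eta/C'$.

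*Step 2: bad nodes are rare.* Fix $t<t'<r_{\max}$. Lemma 1 with the constants $g=1$ and $g=\log\delta$ gives
$$\mathbb P(\mu_1(1)>M)\le e^{1-(M-2)\kappa},\qquad \mathbb P(\mu_1(1)<\delta)\le e^{1-((1-\delta)\min d+\delta\log\delta)\kappa}.$$
Choose $M$, and $\delta$ in Example 2, so that the relevant bounds are $o(e^{-t'\kappa})$.

Next fix $g\in\mathcal G$, rescaled so that $\|g\|_\infty\le1$, and set
$$\beta=\sup_x\Big|\frac1n\sum_kw(x,x_k)g(x_k)-\bar\mu_x(g)\Big|.$$
The family $\{w(x,\cdot)g\}_x$ is compact in $C(\mathcal X)$. A finite net and Hoeffding's inequality give, for each $\epsilon>0$, $\mathbb P(\beta>\epsilon)\le e^{-b_1n}$ for some $b_1>0$ and large $n$.

Condition on all latent variables and on the neighbour set $N$ of node $1$, with $|N|\le M\kappa$. The contribution of $g$ to $(\tilde A\xi)_1$ is at most
$$\kappa^{-2}\sum_{j\in N}|Y_j|+M(\beta+3/\kappa),\qquad Y_j=\sum_{k\ne1,j}\big(a_{jk}-\alpha w(x_j,x_k)\big)g(x_k).$$
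For fixed signs $\sigma_j$, group the terms of $\sum_{j\in N}\sigma_jY_j$ by unordered pairs $\{j,k\}$. They are then independent, centred and bounded by $2$, with total variance at most $4M\kappa^2$. Bernstein's inequality and a union bound over the signs show that $\sum_{j\in N}|Y_j|>\epsilon\kappa^2$ has conditional probability at most $2^{M\kappa}e^{-b_2\kappa^2}$, for some $b_2>0$.

Taking $\epsilon$ small and summing over $\mathcal G$, we obtain $\mathbb P(1\text{ is bad})\le e^{-t'\kappa}+e^{-b_3n}$ for some $b_3>0$ and large $n$.

*Step 3: being near a bad node is rare.* If a bad node lies within distance $L$ of $i$, take a nearest one, $j$. All other nodes on a shortest path from $j$ to $i$ are good. So a given bad node $j$ accounts for at most $L(M\kappa)^L(1+\deg j)$ nodes $i$. By exchangeability, the probability of a bad node within distance $L$ of node $1$ is at most
$$L(M\kappa)^L\,\mathbb E\big[(1+\deg1)\mathbf 1_{1\text{ is bad}}\big]\le C_\gamma\,\kappa^{L+1}\,\mathbb P(1\text{ is bad})^{1-1/\gamma}.$$
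Here we used Hölder's inequality and the fact that the $L^\gamma$ norm of a $\mathrm{Binomial}(n,\alpha)$ variable is $O(\kappa)$. Choosing $\gamma$ with $(1-1/\gamma)t'>t$ finishes the proof. ∎

We now produce atypical nodes. Call a bounded measurable $v\ge0$ *admissible at $x$* if $w(x,\cdot)$ is bounded away from zero on $\{v>0\}$.

We will use the following **truncation property**. If $J(x,vP)<\infty$, $0\le v_k\le v$ and $v_k\to v$ a.e., then $v_kP\to vP$ and $J(x,v_kP)\to J(x,vP)$. Indeed, convexity gives $H(v_k,a)\le H(v,a)+a$, so dominated convergence applies. In particular, it applies to the admissible functions
$$v_k=\min(v,k)\,\mathbf 1_{\{w(x,\cdot)\ge1/k\}}.\tag{4}$$

For an open neighbourhood $U$ of $x$, the *planted law* $\mathbb Q$ draws $x_1$ from $P(\cdot\mid U)$ and $a_{1j}$ from $\mathrm{Bernoulli}(\alpha v(x_j))$. The rest of the model is unchanged.

**Lemma 3 (Planting).** *Suppose that $\alpha\to0$, that $v$ is admissible at $x$, and that $J(x,vP)<t$. If $U$ is small enough, then $\mu_1\to vP$ in $\mathbb Q$-probability and, for all events $E_n$,*
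$$\mathbb P(E_n)\ge e^{-t\kappa}\big(\mathbb Q(E_n)-o(1)\big).$$

*Proof.* Under $\mathbb Q$, $\mu_1(g)$ has mean tending to $\int gv\,dP$ and variance $O(1/\kappa)$. This proves the convergence.

Choose $U$ so that $w$ is bounded away from zero on $U\times\{v>0\}$ and $\sup_{y\in U}J(y,vP)<t$. We have
$$\log\frac{d\mathbb Q}{d\mathbb P}=-\log P(U)+\sum_{j\ge2}\Big[a_{1j}\log\frac{v(x_j)}{w(x_1,x_j)}+(1-a_{1j})\log\frac{1-\alpha v(x_j)}{1-\alpha w(x_1,x_j)}\Big].$$
Under $\mathbb Q$ and given $x_1$, the summands are i.i.d. Their mean is $\alpha J(x_1,vP)+O(\alpha^2)$ and their second moment is $O(\alpha)$, uniformly on $U$. By Chebyshev's inequality, $d\mathbb Q/d\mathbb P\le e^{t\kappa}$ with $\mathbb Q$-probability $1-o(1)$, which gives the bound. ∎

**Lemma 4 (From one node to many).** *Suppose that Assumption 1 holds, $0<t<r$, and $1\le R=o(\log n/\log\log n)$. Let the events $E_i$ be defined by a common function of the rooted ball of radius $R$ at $i$, with its latent variables and any i.i.d. marks, invariant under relabelling. If $\mathbb P(E_1)\ge\frac13e^{-t\kappa}$ for large $n$, then w.h.p. at least $2k_n$ of the $E_i$ occur.*

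*Proof.* Since $r>0$, we have $\kappa=O(\log n)$. By Lemma 1, all degrees are at most $\log^2n$ with probability $1-o(n^{-2})$. On this event, every ball of radius $2R$ has at most $m=(\log n)^{4R+1}=n^{o(1)}$ nodes.

Consider a possible value of a ball: an induced graph $(V,\mathcal E)$ with $|V|\le m$, together with its latent variables. Let $I$ be its set of nodes at distance less than $R$ from the root, and write $w_{jk}=w(x_j,x_k)$. Its density with respect to $P^{\otimes V}$ is
$$\prod_{jk\in\mathcal E}\alpha w_{jk}\prod_{jk\in\binom V2\setminus\mathcal E}(1-\alpha w_{jk})\ \bigg(\int\prod_{j\in I}(1-\alpha w(x_j,y))\,dP(y)\bigg)^{n-|V|}.$$
The logarithm of the integral is $-\alpha\sum_{j\in I}d(x_j)+O(\alpha^2m^2)$. Since $\kappa^2m^2=o(n)$, the density equals, uniformly,
$$(1+o(1))\,\exp\Big(-\kappa\sum_{j\in I}d(x_j)\Big)\prod_{jk\in\mathcal E}\alpha w_{jk}.\tag{5}$$
The same calculation applies to two vertex-disjoint balls of size at most $m$. The edges forbidden between them contribute a factor in $[(1-\alpha)^{m^2},1]$. Their joint density is therefore $1+o(1)$ times the product of their densities.

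Let $N=\sum_i\mathbf 1_{E_i}$. Separating disjoint pairs of balls from intersecting ones gives
$$\mathbb EN^2\le(1+o(1))(\mathbb EN)^2+m\,\mathbb EN+o(1).$$
Fix $\tau\in(t/r,1)$. For large $n$, $\mathbb EN\ge\frac13n(k_n/n)^\tau$. This is at least $\frac13n^{1-\tau}\gg m$, and it is also $\gg k_n$. Chebyshev's inequality concludes. ∎

The last lemma combines the Stone–Weierstrass argument for GNNs [3, 7] with the classical formula for the distance to a subalgebra (see [22]), which we reprove.

**Lemma 5 (Approximation on states).** *For a nonempty compact $K\subset\mathcal X\times\mathcal M$ and $F\in C(K)$,*
$$\inf_{\theta\in\Theta_L}\max_K|\Psi_\theta-F|=\frac\omega2,\qquad \omega=\max\{|F(s)-F(s')|:\ s,s'\in K,\ s\equiv_Ls'\}.$$

*Proof.* Closed unital subalgebras are stable under composition with continuous maps, so the coordinates of $f_\ell$ lie in $\mathcal A_\ell$. Thus $\Psi_\theta$ is constant on the classes of $\equiv_L$, which gives the lower bound.

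Conversely, every finite tuple in $\mathcal A_\ell$ is a uniform limit of functions $f_\ell$. This follows by induction: networks can run in parallel and copy their inputs, MLPs approximate continuous maps on compact sets, and $\mathbf S$ is bounded on $C(\mathcal X)$. Now let $g_1,\dots,g_m\in\mathcal A_{L-1}$ and
$$\Pi(x,\mu)=\big(z(x),T\mu(g_1),\dots,T\mu(g_m)\big).$$
The masses of the $T\mu$ are bounded on $K$. Hence, for any continuous $h$, the function $h\circ\Pi$ is a uniform limit on $K$ of functions $\Psi_\theta$ with $\theta\in\Theta_L$.

Fix $\eta>0$. The pairs in $K^2$ with $|F(s)-F(s')|\ge\omega+\eta$ form a compact set of inequivalent pairs. So there are such a map $\Pi$ and $\delta>0$ with $|\Pi(s)-\Pi(s')|\ge\delta$ on that set. The continuous function
$$h(y)=\min_{s'\in K}\big\{F(s')+2\|F\|_\infty|y-\Pi(s')|/\delta\big\}$$
satisfies $F-\omega-\eta\le h\circ\Pi\le F$. Thus $h\circ\Pi+\omega/2$ is within $\omega/2+\eta$ of $F$. ∎

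*Proof of Theorem 1.* If $t>r$, then $ne^{-t\kappa}=o(k_n)$. Lemmas 1 and 2 therefore give the first two of the following facts.

- **(a)** If $F$ is closed and disjoint from $K_r$, the expected number of $i$ with $s_i\in F$ is $o(k_n)$.
- **(b)** For each $\eta>0$, the expected number of $i$ with $|(\Phi_\theta)_i-\Psi_\theta(s_i)|>\eta$ is $o(k_n)$.
- **(c)** If $G$ is open and meets $K_r$, then w.h.p. at least $2k_n$ nodes have $s_i\in G$.

To prove (c), take $(x,\mu)\in G\cap K_r$.

If $r=0$, then $\mu=\bar\mu_x$. Choose a closed neighbourhood $U$ of $x$ such that $(y,\bar\mu_y)\in G$ for all $y\in U$. A positive fraction of the $x_i$ lie in $U$, and (a) applies to $(U\times\mathcal M)\setminus G$. Since $k_n=o(n)$, (c) follows.

If $r>0$, then $\alpha\to0$. Move $\mu$ slightly towards $\bar\mu_x$, which makes its cost smaller than $r$ by convexity, and truncate as in (4). This gives an admissible $v$ with $(x,vP)\in G$ and $J(x,vP)<t<r$. For small $U$ we have $\mathbb Q(s_1\in G)\to1$. Lemma 3, followed by Lemma 4 with $R=1$, gives (c).

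Apply (a) and (c) to the closed and open superlevel sets of the continuous function $|\Psi_\theta(x,\mu)-f(x)|$. Together with (b) and Markov's inequality, this yields
$$\mathrm{err}(\Phi_\theta,f)=\max_{(x,\mu)\in K_r}|\Psi_\theta(x,\mu)-f(x)|.$$
Finally, apply Lemma 5 with $K=K_r$ and $F(x,\mu)=f(x)$. Two points $x,x'$ carry equivalent states in $K_r$ exactly when $D_L(x,x')\le r$. This proves (1). ∎

### A.3 Proof of Corollary 1

*Item 1.* The first statement is immediate from (1). We have $D_L(x,x')=0$ if and only if $(x,\bar\mu_x)\equiv_L(x',\bar\mu_{x'})$. This says that $z$ and all functions of $\mathbf S\mathcal A_{L-1}$, which together with $1$ generate $\mathcal A_L$, agree at $x$ and $x'$. The Stone–Weierstrass theorem gives $\mathcal F_L^0=\mathcal A_L$.

*Item 2.* Restrict the infimum in Definition 3 to $\mu=\mu'$. The calculation of A.1 with the full $\sigma$-algebra gives
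$$D_L(x,x')\le\mathrm{CH}(w(x,\cdot),w(x',\cdot))\le\|w(x,\cdot)-w(x',\cdot)\|_{L^1}.$$
Hence every $f\in\mathcal F_L^r$ is locally constant, and so constant.

*Item 3.* Lemma 1 with $r=0$ and Lemma 2 show that $(\Phi_\theta)_1-f_\theta(x_1)\to0$ in probability. The functions $f_\theta$ are dense in $\mathcal A_L$, hence in $L^2(\mathcal C_L)$.

If $f\in L^2(\mathcal C_L)$, choose $\theta$ with $\|f_\theta-f\|_{L^2}<\epsilon$, and clip the output at $\pm\|f_\theta\|_\infty$. Bounded convergence and the law of large numbers give the required approximation.

Conversely, for every $\theta$ and $M$,
$$\frac1n\sum_i\min\big(|(\Phi_\theta)_i-f(x_i)|^2,M\big)\to\int\min\big(|f_\theta-f|^2,M\big)\,dP$$
in probability. Approximation within $\epsilon$ thus forces $\|f_\theta-f\|_{L^2}\le\epsilon$, so $f\in L^2(\mathcal C_L)$.

Finally, the square-integrable $\mathcal C_\infty$-measurable maps include $z$ and are stable under the operations generating $\mathcal F_{\mathbf S}(\{z\})$. Every $f_\theta$ is built by those operations. The two spaces therefore coincide. ∎

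## Appendix B. Proofs of Sec. 4

### B.1 Proof of Theorem 2

We use the Poisson tree approximation of inhomogeneous random graphs [15], and the principle that the law of this tree depends only on the WL refinement (compare [16]). We apply both under planted laws.

Fix $x,x'$ with $D_L(x,x')<t<r$, and $\epsilon<|f(x)-f(x')|/2$.

*Step 1: two planted laws.* Let $vP,v'P$ attain $D_L(x,x')$. Let $v_k,v_k'$ be their truncations (4), at $x$ and $x'$ respectively. Denote conditional expectation given $\mathcal C_{L-1}$ by a bar. The functions
$$v_k\,\frac{\min(\bar v_k,\bar v_k')}{\bar v_k},\qquad v_k'\,\frac{\min(\bar v_k,\bar v_k')}{\bar v_k'}$$
are admissible and have equal conditional expectations. Since $\bar v_k$ and $\bar v'_k$ increase to the same limit, these functions converge a.e. to $v$ and $v'$ from below. By the truncation property, we may therefore assume that $v,v'$ are admissible, have costs less than $t$, and satisfy $\bar v=\bar v'$.

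The map $z$ is locally constant and $z(x)=z(x')$. Choose neighbourhoods $U,U'$ as in Lemma 3, small enough that $z$ is constant on $U\cup U'$ and $|f(y)-f(y')|>2\epsilon$ on $U\times U'$. Let $\mathbb Q,\mathbb Q'$ be the planted laws.

*Step 2: comparison with a tree.* Consider the first $R$ generations of the following tree. The root has position drawn from $P(\cdot\mid U)$, and its children form a Poisson process of intensity $\kappa vP$. Any other vertex, at position $y$, has children with intensity $\kappa\bar\mu_y$.

Its expected size is $O(R\kappa^R)=o(m)$, with $m$ as in Lemma 4. So it has at most $m$ vertices w.h.p. In that case, give its non-root vertices distinct uniform labels in $\{2,\dots,n\}$. The density of a labelled tree $(V,\mathcal E)$ is then
$$\frac{\exp\big(-\kappa\sum_{j\in I}d(x_j)\big)\prod_{jk\in\mathcal E}\kappa w_{jk}}{(n-1)(n-2)\cdots(n-|V|+1)},$$
where at the root $w(x_1,\cdot)$ is replaced by $v$ and $d(x_1)$ by $\int v\,dP$. Formula (5) holds under $\mathbb Q$ with the same replacements, and the ratio of the two densities tends uniformly to one. Hence the ball at node $1$ under $\mathbb Q$ is within $o(1)$ of this tree in total variation. The same holds for $\mathbb Q'$ and $v'$.

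*Step 3: the two trees look the same.* Erase labels and positions, keeping the features. Let $p_\tau(y)$ be the probability that a non-root vertex at $y$, with $\ell$ generations of descendants, forms the unordered tree $\tau$. We claim that $p_\tau\in\mathcal A_\ell$.

For $\ell=0$, this function is the indicator of a feature value. If $\tau$ has root feature $z_\tau$ and $n_\sigma$ child subtrees of each type $\sigma$, Poisson thinning gives
$$p_\tau=\mathbf 1_{\{z=z_\tau\}}\,e^{-\kappa d}\prod_\sigma\frac{(\kappa\mathbf Ap_\sigma)^{n_\sigma}}{n_\sigma!}.$$
The product is finite, so the claim follows by induction.

At the root, the numbers of child subtrees of the various types $\tau$ are independent Poisson variables with means $\kappa\int p_\tau v\,dP$. Here $p_\tau\in\mathcal A_{R-1}\subset\mathcal A_{L-1}$, so these means are the same for $v$ and $v'$. The two trees with features have the same law.

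*Step 4: conclusion.* The laws of $\hat f_1$ under $\mathbb Q$ and $\mathbb Q'$ differ by $o(1)$ in total variation, also when independent marks are used. No real number is within $\epsilon$ of both a value in $f(U)$ and a value in $f(U')$. For $E_i=\{|\hat f_i-f(x_i)|>\epsilon\}$, it follows that
$$\mathbb Q(E_1)+\mathbb Q'(E_1)\ge1-o(1).$$
Lemma 3 gives $\mathbb P(E_1)\ge\frac13e^{-t\kappa}$ for large $n$. Lemma 4 then gives $\mathrm{err}(\hat f,f)\ge\epsilon$. ∎

### B.2 Proof of Theorem 3

We first show that an eigenvector entry is a function of the state. The argument is the leave-one-out method of Abbe, Fan, Wang and Zhong [14], adapted to our kernels.

**Lemma 6.** *Fix $a\le q$ and drop this index. For a suitable sign of $\hat u$, $\max_i|\hat u_i-\mu_i(u)/\lambda|\to0$ in probability.*

*Proof.* Let $u_X=(u(x_j))_j$, and let $S^{(i)}$ be $S$ with row and column $i$ set to zero. Let $\hat u^{(i)}$ be its $a$-th eigenvector, of norm $\sqrt n$. Orient all eigenvectors to have nonnegative inner product with $u_X$.

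By Lemma 1, $\max_i\mu_i(1)\le M$ w.h.p. for some constant $M$. Then $\|S-S^{(i)}\|\le\sqrt{M/\kappa}$. By (T2), (T3) and Weyl's inequality, the $a$-th eigenvalue $\hat\lambda$ of $S$ and those of all the $S^{(i)}$ tend uniformly to $\lambda$, and stay separated from the rest of their spectra.

With $W$ as in App. C, $\|Wu_X-\lambda u_X\|_\infty\to0$ by the bound on $\beta$ in Lemma 2. Hence (T4) gives
$$\|\hat u-u_X\|+\max_i\|\hat u^{(i)}-u_X\|=o_{\mathbb P}(\sqrt n).\tag{6}$$

Put $B=1+\|\hat u\|_\infty$. The vector $(S-S^{(i)})\hat u$ has entry $\hat\lambda\hat u_i$ at $i$ and entries $a_{ij}\hat u_i/\kappa$ elsewhere. Its norm is $O(B)$. Applying (T4) again, with signs fixed by (6), gives $\|\hat u-\hat u^{(i)}\|\le CB$ for all $i$, w.h.p.

Set $y^{(i)}_j=|\hat u^{(i)}_j-u(x_j)|$ and $B_i=1+\|y^{(i)}\|_\infty$, so that $\max_iB_i\le C'B$ w.h.p. Given the latent variables, $y^{(i)}$ is independent of row $i$ of $A$. Fix $\eta,\tau>0$ and condition on everything except that row. On the event $\sum_jy_j^{(i)}\le ne^{-\tau}$,
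$$\mathbb E\exp\Big(\tau\sum_ja_{ij}y^{(i)}_j/B_i\Big)\le\exp\Big(\alpha e^\tau\sum_jy_j^{(i)}\Big)\le e^\kappa.$$
So $(Sy^{(i)})_i>\eta B_i$ has conditional probability at most $e^{(1-\tau\eta)\kappa}$, which is $o(1/n)$ for large fixed $\tau$. By (6), the required events hold simultaneously for all $i$, w.h.p. A union bound and the Cauchy–Schwarz inequality give, uniformly in $i$,
$$|\hat\lambda\hat u_i-\mu_i(u)|\le(Sy^{(i)})_i+\sqrt{M/\kappa}\,\|\hat u-\hat u^{(i)}\|=o_{\mathbb P}(1)\,B.$$
Since $|\mu_i(u)|\le M\|u\|_\infty$ and $\hat\lambda\to\lambda>0$, this first implies $B=O_{\mathbb P}(1)$, and then the lemma. ∎

*Proof of Theorem 3.* In A.2, replace the initial functions by $\Psi_0=h_0\circ\zeta$ and $f_0(x)=\Psi_0(x,\bar\mu_x)$, and add the $u_a$ to $\mathcal G$. The recursion (3) is unchanged. Lemma 6 gives $\max_j\Delta_j^{(0)}\to0$ in probability.

Since $\kappa\gtrsim\log n$, Step 2 of Lemma 2 with large $t'$ shows that all nodes are good w.h.p., for every fixed $\eta'$. Thus $\max_i|(\Phi_\theta)_i-\Psi_\theta(s_i)|\to0$ in probability, which replaces fact (b). Facts (a) and (c) concern only the states and still hold. Lemma 5 holds with $\zeta$ and $\mathcal A^{\rm PE}_\ell$ in place of $z$ and $\mathcal A_\ell$, by the same proof. We conclude as for Theorem 1. ∎

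### B.3 Proof of Proposition 2

Here $1/C\le r\le1/9$. Choose $\delta\in(0,1/2]$ with $\delta^2/4<1/C$.

*Item 1.* Take $f=\mathbf 1_{\{3\}}$ and
$$P=\Big(\frac14,\frac14,\frac12\Big),\qquad w=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1/2+\delta\end{pmatrix}.$$
The degrees are $1/2$, $1/2$ and $(1+\delta)/2$, and exchanging blocks $1$ and $2$ preserves the model. So $\mathcal A_\ell=\{g:g(1)=g(2)\}$ for all $\ell\ge1$.

The coarsened rows of blocks $1$ and $3$ differ only on block $3$. Apply (2) there with $\bar v=(1+\delta)/2$, and use $H(v,a)\le(v-a)^2/a$. This gives $D_\infty(1,3)\le\delta^2/4<r$. Theorem 2 gives the lower bound.

The function $u_2=\sqrt2\,(1,-1,0)$ is an eigenfunction with eigenvalue $1/4$. On $\{g:g(1)=g(2)\}$, the operator $\mathbf A-\frac14I$ has determinant $-1/16$. So the other two eigenvalues lie on opposite sides of $1/4$, and we may take $q=2$. Then $\mathcal A^{\rm PE}_\ell=\{g:g(1)=g(2)\}$ for all $\ell\ge0$.

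Equivalent states share $\mu(\{1,2\})$ and $|\mu(\{1\})-\mu(\{2\})|$. A state of finite cost at $x\in\{1,2\}$ gives no mass to one of the blocks $1,2$. The same is then true of any equivalent state at $3$, whose cost is at least $\frac14\cdot\frac12$. Thus $D_1^{\rm PE}(x,3)\ge1/8>r$, and Theorem 3 applies.

*Item 2.* Keep the same target, and put $m=L-1$, $y_0=1$ and $y_0'=2$. Add blocks $y_1,\dots,y_m$ and $y_1',\dots,y_m'$, each of mass $\eta$, and rescale the old masses proportionally. Set $w=1$ between consecutive blocks of each of the two paths, and $w(y_m,y_m)=1$. All other new entries are zero.

For small $\eta$, degrees separate $\{1,2\}$, $\{3\}$ and the set of new blocks from one another. In particular, $f\in\mathcal A_1$.

Matching neighbours along the two paths shows, by induction on $\ell$, that $\mathcal A_\ell$ does not separate $y_j$ from $y_j'$ when $\ell\le m-j$. Degrees separate $y_m$ from $y_m'$. If $j<m$ and $g\in\mathcal A_{m-j}$ separates $y_{j+1}$ from $y'_{j+1}$, then
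$$\mathbf Ag(y_j)-\mathbf Ag(y_j')=\eta\big(g(y_{j+1})-g(y'_{j+1})\big)\ne0.$$
Hence blocks $1$ and $2$ are separated by $\mathcal A_L$ but not by $\mathcal A_{L-1}$.

As in item 1, $D_L(1,3)\le\delta^2/4+O(\eta)$. On the other hand, every row $x\ne3$ vanishes on block $1$ or on block $2$, and both indicators lie in $\mathcal A_L$. Therefore $D_{L+1}(x,3)\ge1/8-O(\eta)$ for all $x\ne3$. For small $\eta$, Theorems 1 and 2 give the claim. ∎

## Appendix C. Third-party results

Let $W=[n^{-1}w(x_i,x_j)\mathbf 1_{i\ne j}]_{ij}$.

**(T1) Donsker–Varadhan formula** [20, Lemma 6.2.13]. For probability measures $\nu,\nu'$ on $\mathcal X$,
$$\mathrm{KL}(\nu\,\|\,\nu')=\sup_{g\in C(\mathcal X)}\{\nu(g)-\log\nu'(e^g)\}.$$
Normalizing $\mu$ and $\bar\mu_x$, and optimizing over a constant added to $g$, gives $J=\sup_gJ_g$. If either measure is zero, constant functions $g$ suffice.

**(T2) Spectral norm concentration** [18, Theorem 5.2]. If $\kappa\ge c_0\log n$ for some $c_0>0$, then $\|\tilde A-W\|=O(\kappa^{-1/2})$ w.h.p.

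**(T3) Convergence of spectra** [19, Theorem 3.1]. The eigenvalues of $W$, padded with zeros and suitably rearranged, converge almost surely in $\ell^2$ to those of $\mathbf A$, counted with multiplicity.

**(T4) Residual form of the Davis–Kahan bound.** Let $B$ be a symmetric matrix with a unit eigenvector $y_0$, and suppose that all its other eigenvalues are at distance at least $\gamma>0$ from $\lambda'$. Every unit vector $y$ satisfies
$$\min_\pm\|y\pm y_0\|\le\sqrt2\,\|By-\lambda'y\|/\gamma.$$
This follows by expanding $y$ in an eigenbasis.
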